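\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Inferring Information Sources with Unknown Delay Laws: A Sharp Threshold on Nonamenable Hyperbolic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Methods that trace a spreading signal back to its origin usually assume a law for the time needed to cross an edge. In real networks this law is unknown and differs from edge to edge. We determine how much data is needed to do without it. We consider susceptible-infected diffusion on any infinite bounded-degree network that is nonamenable and Gromov hyperbolic. The delays are independent, and their laws are arbitrary apart from uniform tail bounds and a lower bound on the variance. The data are snapshots of independent outbreaks that share the source, the delay laws and an unknown duration, and that infect at most $n$ nodes on average. We prove that the number of snapshots required has a sharp threshold at $2\log n/\log\log n$, with the same constant on every such network. Above the threshold, an estimator that minimizes a sample variance and uses only the graph finds the source up to a bounded distance. Below it, once the class of delay laws is wide enough, every estimator has worst-case error of order $\log n$. With a fraction $\alpha<1$ of the threshold number, the source can be confined to about $n^{1-\alpha}$ candidates, and this exponent is optimal. The same statistic recovers a bounded number of sources with no separation between them. We also show that the infection probabilities of individual nodes cannot identify the source in this setting, and that neither geometric assumption can be dropped.
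\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{} rumor, a computer virus or a regulatory defect starts at a few nodes of a network and spreads along its edges. Often the spread is noticed late, and one can only record which nodes it has reached. Source inference asks for the starting nodes given such snapshots. The standard description is the susceptible-infected (SI) model, in which the signal crosses each edge after an independent random delay. For identically distributed exponential delays on a regular tree of degree at least three, one snapshot locates the source with an error that stays bounded in probability as the outbreak grows \cite{SZ11,SZ16,KL}.

Real delays do not follow a single known law. Feizi, M\'edard, Quon, Kellis and Duffy \cite{NI} documented this on the Digg news network. They proposed that sources can be found without characterizing the dynamics, through statistics that behave alike under many models. Their method, Network Infusion (NI), scores each candidate by a sum over the observed node states, weighted by a path-based kernel. Its guarantees are mean-field: they concern expected scores, which become accessible when many independent spreads from one source are observed. Under the SI model they are proved on trees, and they require either a kernel built from the true delay laws or homogeneous delays. The proposal itself is therefore left open. When every edge has its own unknown delay law, does any statistic reveal the source? Does it survive the presence of cycles? How many snapshots does it need?

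We answer these questions for all bounded-degree networks that are nonamenable and Gromov hyperbolic. This class contains irregular branching trees, and also networks such as hyperbolic tilings, in which any two nodes are joined by many overlapping paths. No symmetry is assumed. The delays are independent, obey uniform tail bounds and have variance bounded below. Nothing else about their laws is known.

In this setting expected scores are of no use, since a change of source can be compensated exactly by a change of delay laws. The source is revealed instead by the variability of a score. We attach to each node $v$ the average reach of the infection along geodesic rays from $v$. Up to a tight error, this score is an unknown increasing function of the time for which $v$ has been infected. The source is infected at the same moment in every outbreak, so its score barely changes between snapshots. The infection time of a node at distance $r$ from the source is spread over a range of order at least $\sqrt r$, and its score inherits this spread. We therefore select the node whose score has the smallest sample variance.

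Suppose that the snapshots are independent, are taken at a common time, and contain at most $n$ infected nodes on average. Put
\begin{equation}\label{eq:kstar}
k^*(n)=\frac{2\log n}{\log\log n}.
\end{equation}
We prove the following.
\begin{enumerate}
\item[(i)] For every $\alpha>1$, the estimator has bounded error with high probability given $\alpha k^*(n)$ snapshots (Theorem \ref{thm:single}).
\item[(ii)] The same number of snapshots locates a bounded number of sources, even if their outbreaks overlap. For $\alpha\le1$, the sources are confined to $n^{1-\alpha+o(1)}$ candidates (Theorem \ref{thm:multi}).
\item[(iii)] On each of these networks, and for a wide enough class of delay laws, neither the constant $2$ nor the exponent $1-\alpha$ can be improved by any method (Theorem \ref{thm:lower}).
\end{enumerate}
The proofs are collected in the Appendix.

\section{Problem Setup, Statistical Difficulties, and Prior Work}

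This section defines the networks and the dynamics, describes two obstacles created by unknown delays, and reviews related results.

\subsection{Source Inference with Unknown Delay Laws}

Let $G=(V,E)$ be an infinite connected graph with degrees at most $\Delta$. As in \cite{SZ11,NI}, an infinite graph is used to avoid boundary effects. Write $d$ for the graph distance, and $B(x,r)$ for the set of nodes within distance $r$ of a node or set $x$. A ball of radius $r$ around a node has at most $\Delta^{r+1}$ elements. The Gromov product is
\[
(x|y)_w=\tfrac12\big(d(x,w)+d(y,w)-d(x,y)\big).
\]

\begin{definition}[Admissible network]
$G$ is \emph{nonamenable} if there is $c>0$ such that at least $c|U|$ edges leave every finite set $U\subset V$. It is \emph{hyperbolic} if there is $\delta\ge0$ such that, for all nodes $x,y,z,w$,
\begin{equation}\label{eq:hyp}
(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-\delta.
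\end{equation}
We call $G$ \emph{admissible} if it has both properties.
\end{definition}

Examples are trees with degrees between $3$ and $\Delta$, regular tilings of the hyperbolic plane, Cayley graphs of non-elementary hyperbolic groups, and all bounded-degree graphs quasi-isometric to one of these.

Each ordered pair $e=(x,y)$ of neighbors carries a positive random delay $\omega_e$, and the delays are independent. A \emph{model} specifies the law of every $\omega_e$.

\begin{definition}[Delay class]
For $K\ge3$, a model belongs to $\cD_K$ if every $\omega_e$ satisfies
\begin{itemize}
\item[(D1)] $\PP(\omega_e\le u)\le Ku^{1/K}$ and $\PP(\omega_e\ge u)\le K\exp(-u^{1/K})$ for all $u>0$;
\item[(D2)] $\Var(\omega_e)\ge1/K$.
\end{itemize}
\end{definition}

The classes increase with $K$. For large $K$, one model may combine exponential, gamma, Weibull and geometric laws whose parameters vary over compact ranges. This includes the heterogeneous exponential model of \cite{NI} with rates bounded above and below. It also includes models with one delay per undirected edge, because an edge can only transmit from the endpoint that is infected first.

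Let $\tau(x,y)$ be the least total delay of a path from $x$ to $y$. A path attaining it is called \emph{fastest}; the word \emph{geodesic} always refers to $d$. A nonempty source set $S$ and a time $t\ge0$ give the infection times and the snapshot
\[
T(x)=\min_{s\in S}\tau(s,x),\qquad A=\{x:T(x)\le t\}.
\]
The observer receives $G$ and $k$ independent copies $A_1,\dots,A_k$ of $A$. The set $S$, the time $t$ and the model are the same for all copies and are unknown. We measure the size of the problem by a bound $n$ on $\EE|A|$.

\subsection{Statistical Difficulties of the Problem}

The first difficulty is that the infection probabilities of individual nodes do not determine the source, even on a tree.

\begin{proposition}\label{prop:marg}
There is an absolute constant $K$ with the following property. Let $G$ be a tree, $o$ a node, $\rho\ge1$ an integer and $t\ge8\rho$. To every source $s\in B(o,\rho)$ one can assign a model in $\cD_K$ so that the vector $(\PP(x\in A))_{x\in V}$ does not depend on $s$.
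\end{proposition}

\begin{remark}
For fixed parameters, the NI scores and distance centrality are affine functions of the node states. Their expectations depend only on the vector in Proposition \ref{prop:marg}. Hence no choice of kernel makes the expected score single out the source, or a bounded neighborhood of it, for all models in $\cD_K$.
\end{remark}

The second difficulty is that on some networks the whole law of the snapshot fails to determine the source.

\begin{proposition}\label{prop:grid}
There is an absolute constant $K$ with the following property. Let $G$ be the line $\ZZ$, or a Cartesian product $H\times\ZZ$ with $H$ infinite, connected and of bounded degree. For every integer $\rho\ge1$ and every $t\ge1000\rho$, there are two sources at distance $\rho$, each with a model in $\cD_K$, that give the same law of $A$.
\end{proposition}

\begin{remark}
On these networks no number of snapshots gives a bounded error. The line is hyperbolic, and the product of a $3$-regular tree with $\ZZ$ is nonamenable. Thus neither half of admissibility suffices alone. The proposition also covers all grids $\ZZ^d$.
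\end{remark}

\subsection{Prior Work}

Shah and Zaman \cite{SZ11} introduced rumor centrality, and later analyzed it on random trees for a general delay law common to all edges \cite{SZ16}. Khim and Loh \cite{KL} obtained confidence sets of bounded size on regular trees. Zhu and Ying \cite{ZY} proved guarantees on Erd\H{o}s--R\'enyi graphs for the independent cascade model, where a successful transmission takes exactly one time step.

Independent snapshots were studied by Wang, Dong, Zhang and Tan \cite{WDZT} for homogeneous SI diffusion on regular trees. R\'acz and Richey \cite{RR} gave an estimator that works against every adaptive diffusion protocol on a regular tree. It needs no knowledge of the protocol, but it relies on the spread being symmetric about the source. Models in $\cD_K$ have no such symmetry. Farajtabar et al.\ \cite{Far} handle heterogeneous delays by first learning them from historical cascades with time stamps. A recent survey \cite{survey} lists robustness to misspecified models among the unresolved problems of the area. We know of no earlier sharp sample complexity for snapshots with unknown edge-dependent delay laws.

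Two earlier uses of second moments are related to ours. Shen et al.\ \cite{Shen} minimize the variance, across sensors, of arrival times traced back to a candidate. This requires time stamps and estimates of the delays. In network tomography, covariances of measured delays reveal shared portions of routes \cite{DLP}. Here no time is ever measured.

Several tools in the proofs are borrowed. For identically distributed delays, Benjamini and Tessera \cite{BT} showed that fastest paths stay close to geodesics in hyperbolic graphs, and Basu and Mj \cite{BM} proved linear growth of the variance of passage times in hyperbolic groups. We need uniform local versions of both facts and prove them directly. We use the chain inequality behind visual metrics \cite{BH}, a summation argument of Karlsson \cite{Kar}, the Efron--Stein inequality \cite{BLM}, and the square-root bound on the total influence of a monotone event \cite{OD}. The converse uses reweighting of edges by a potential, as in Johnson's algorithm \cite{Joh}, and an embedding theorem of Benjamini and Schramm \cite{BS}.

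\section{Main Results}

We first define a kernel that depends only on the graph. We then give the estimators for one source and for several, and finally the converse.

\subsection{The Ray Kernel}

A \emph{ray} from $v$ is an infinite path $\xi=(\xi_0,\xi_1,\dots)$ with $d(v,\xi_i)=i$ for all $i$.

\begin{definition}[Ray kernel]
A \emph{ray kernel} assigns to each node $v$ a probability measure $\nu_v$ on rays from $v$ such that, for constants $C,c>0$ and all $v,x$,
\begin{equation}\label{eq:kernel}
\theta_v(x):=\nu_v\{\xi:x\in\xi\}\le Ce^{-c\,d(v,x)}.
\end{equation}
The \emph{reach} of a finite set $A$ from $v$ is
\begin{equation}\label{eq:reach}
R_v(A)=\sum_{x\in A}\theta_v(x)=\int\#\{i:\xi_i\in A\}\,d\nu_v(\xi).
\end{equation}
\end{definition}

On a tree with minimum degree at least three, the non-backtracking random walk from $v$ is a suitable $\nu_v$. In general one can follow a geodesic from $v$ to the endpoint of a long simple random walk and pass to the limit.

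\begin{proposition}\label{prop:kernel}
Every admissible network has a ray kernel.
\end{proposition}

We fix one ray kernel for each admissible $G$ and regard its constants as part of $G$.

\subsection{Inference of a Single Source}

\begin{alg}[Minimum-variance inference]\label{alg:mv}
For each $v\in A_1\cap\dots\cap A_k$, compute $\bar R_v=\frac1k\sum_jR_v(A_j)$ and
\[
\hat\sigma^2(v)=\frac1k\sum_{j=1}^k\big(R_v(A_j)-\bar R_v\big)^2 .
\]
Return a node $\hat s$ that minimizes $\hat\sigma^2$.
\end{alg}

The algorithm does not use $t$, $n$ or $K$. Given the kernel, each reach is a sum of $|A_j|$ terms. The next proposition explains why the algorithm works and is the main technical step.

\begin{proposition}\label{prop:main}
Let $G$ be admissible, let the model belong to $\cD_K$, and let $|S|\le m$. The following hold for all $t$, with constants depending only on $G,K,m$ and, in \textup{(ii)}, on $\eps$.
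\begin{enumerate}
\item[(i)] If $v\in S$, then $\EE\big(R_v(A)-\EE R_v(A)\big)^4\le C$.
\item[(ii)] If $d(v,S)=r\ge1$, then for every $\eps>0$ and every interval $I$ of length one,
\[
\PP\big(v\in A,\ R_v(A)\in I\big)\le C_\eps\,r^{-1/2+\eps}.
\]
\end{enumerate}
\end{proposition}

Most of the $n$ competitors of the source lie at distance of order at least $\log n$ from it. By (ii), each new snapshot reduces the number that keep a steady score by a factor of about $\sqrt{\log n}$. Solving $(\log n)^{k/2}=n$ gives \eqref{eq:kstar}.

\begin{theorem}\label{thm:single}
Let $G$ be admissible, $K\ge3$ and $\alpha>1$. There is $r_0=r_0(G,K,\alpha)$ such that, with $k\ge\alpha k^*(n)$ snapshots from a single source $s$, Algorithm \ref{alg:mv} satisfies
\[
\PP\big(d(\hat s,s)\le r_0\big)\to1\qquad(n\to\infty).
\]
The convergence is uniform over all sources, all models in $\cD_K$ and all times with $\EE|A|\le n$.
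\end{theorem}

\subsection{Multiple Sources and Candidate Lists}

Likelihood methods for $m$ sources search over subsets of size $m$. The greedy method of \cite{NI} avoids this search when the sources are far enough apart for their outbreaks to be disjoint. The sample variance tests each node separately and needs no separation. For $b>0$, define
\[
\cL_b=\{v\in A_1\cap\dots\cap A_k:\hat\sigma^2(v)\le b\}.
\]

\begin{theorem}\label{thm:multi}
Let $G$ be admissible, $K\ge3$ and $m\ge1$. There is $b_0=b_0(G,K,m)$ with the following property. Fix $b\ge b_0$ and $\alpha,\eps>0$, and let $k\ge\alpha k^*(n)$. With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(i)] if $\alpha>1$, then $S\subseteq\cL_b\subseteq B(S,r_0)$, where $r_0=r_0(G,K,m,\alpha,b)$;
\item[(ii)] if $\alpha\le1$, then $S\subseteq\cL_b$ and $|\cL_b|\le n^{1-\alpha+\eps}$.
\end{enumerate}
The convergence is uniform over all $S$ with $|S|\le m$, all models in $\cD_K$ and all times with $\EE|A|\le n$.
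\end{theorem}

\subsection{Optimality}

The converse holds on every nonamenable network of bounded degree, and even if the observation time is known.

\begin{theorem}\label{thm:lower}
Let $G$ be nonamenable, $0<\alpha<1$ and $0<\eps<1-\alpha$. There is $K=K(G,\eps)$ such that, for every large $n$, there are a time $t$, a finite set of possible sources, and a model in $\cD_K$ for each of them, with the following properties.
\begin{enumerate}
\item[(i)] Every snapshot has at most $n$ nodes.
\item[(ii)] Let the source be uniform on this set. Any procedure that sees $k\le\alpha k^*(n)$ snapshots and outputs at most $n^{1-\alpha-\eps}$ nodes includes the source with probability $o(1)$, uniformly over procedures.
\end{enumerate}
In particular, there is $c=c(G,\alpha,\eps)>0$ such that every point estimator is at distance more than $c\log n$ from the source with probability $1-o(1)$.
\end{theorem}

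\begin{remark}
The proof adjusts the mean delays so that each snapshot depends on the source only through one integer of size about $\sqrt{\log n}$. All its delays take two values. On a graph with cycles, it gives different laws to the two directions of an edge. On a tree only one direction of each edge is used, so there the converse also holds for undirected delays.
\end{remark}

\section{Discussion}

On admissible networks the proposal of \cite{NI} is correct: a fixed path-based statistic locates the sources for every model in $\cD_K$. The statistic has to be used through its variance, since its mean can be imitated from another source. Ignorance of the delay laws has a definite price. On a regular tree, one snapshot suffices for homogeneous exponential delays, while $(2+o(1))\log n/\log\log n$ are needed to cope with all the classes $\cD_K$.

Several questions remain. Theorem \ref{thm:lower} does not apply to the smaller family of exponential laws with unknown rates, where fewer snapshots may suffice. Our estimator relies on a common observation time, because large variations in that time would also make the score of the source fluctuate. Finally, we have not treated finite sparse random networks, in which a large outbreak travels around long cycles.

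\appendices
\section{Proofs}

Constants $C,c>0$ may change from line to line and depend only on $G,K,m$. A subscript indicates further dependence. We write $\poly(j)$ for a bound of the form $Cj^C$, where $j\ge1$, and $\|\cdot\|_p$ for the $L^p$ norm over the delays. An edge is \emph{inside} a set if both its endpoints belong to the set. We twice use the following count, valid for $x\ge1$:
\begin{equation}\label{eq:count}
\#\Big\{y\in\ZZ^k:\sum_j|y_j|\le kx\Big\}\le e^k\Big(\sum_{i\in\ZZ}e^{-|i|/x}\Big)^k\le(Cx)^k .
\end{equation}

\subsection{Proofs of Propositions \ref{prop:marg} and \ref{prop:grid}}

Let $\chi$ be uniform on $\{1,2\}$. Call an edge \emph{single} if its delay is a copy of $\chi$, and \emph{double} if it is a sum of two independent copies.

For Proposition \ref{prop:marg}, root the tree at $o$. Below each node $y$ of depth $\rho$, make the first $2\rho-d(s,y)$ generations of edges double. Make all other edges single. If $d(o,x)\ge3\rho$ and $y$ is the ancestor of $x$ at depth $\rho$, then $T(x)$ is a sum of
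\[
d(s,y)+\big(d(o,x)-\rho\big)+\big(2\rho-d(s,y)\big)=d(o,x)+\rho
\]
independent copies of $\chi$, whatever $s$ is. For any other node, $T(x)$ is a sum of at most $4\rho$ copies, so $x\in A$ surely. This proves Proposition \ref{prop:marg}.

On $\ZZ$, the set $A$ in this construction is an interval containing $B(o,3\rho)$. Its endpoints are independent, and their laws are determined by the probabilities $\PP(x\in A)$. This proves Proposition \ref{prop:grid} for the line.

On $H\times\ZZ$, fix $o\in H$ and consider the box $B_H(o,4\rho)\times[-4\rho,4\rho]$. Its shell $\Sigma$ consists of its nodes $(x,j)$ with $d_H(o,x)=4\rho$ or $|j|=4\rho$. Every node of $\Sigma$ is joined to $(o,4\rho)$ by at most $20\rho$ edges inside $\Sigma$. The \emph{axis} is $\{o\}\times[0,4\rho]$, and its \emph{lower part} consists of the heights below $2\rho$. Put $w=(o,2\rho)$.

For the source $(o,i)$ with $i\in\{0,\rho\}$, make the $i$ axis edges between heights $\rho$ and $\rho+i$ double. Make the other edges inside the axis or inside $\Sigma$ single. All remaining edges are \emph{slow}, with delay $100+\chi$. Then $\Sigma$ is infected by time $48\rho$, and the box by time $1000\rho$.

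Consider a fastest path from the source to a node $x$ outside the box. Suppose it leaves the lower part by a slow edge. It then continues on slow edges until it meets the axis or $\Sigma$. In the first case the axis is quicker. In the second it arrives after time $200\rho$. Both are impossible. So the path climbs the axis to $w$ and never returns to the lower part.

Thus $T(x)$ is the climbing time plus the passage time from $w$ to $x$ that avoids the lower part. The climbing time is a sum of $2\rho$ copies of $\chi$. It is independent of those passage times, whose joint law does not depend on $i$. Hence the law of $A$ does not depend on $i$. \qed

\subsection{Proof of Proposition \ref{prop:kernel}}

We recall two standard facts on hyperbolic spaces \cite[Ch.~III.H]{BH}, with their proofs.

\begin{lemma}\label{lem:geo}
Let $G$ be hyperbolic.
\begin{enumerate}
\item[(a)] Let $x',y'$ lie on geodesics from $w$ to $x,y$, both at distance $j\le(x|y)_w$ from $w$. Then $d(x',y')\le4\delta$.
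\item[(b)] There is $\beta>0$ such that, for every walk $z_0,\dots,z_N$ and every node $w$,
\[
e^{-\beta(z_0|z_N)_w}\le C\sum_{i=0}^Ne^{-\beta d(w,z_i)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(x'|x)_w=(y|y')_w=j$. Two uses of \eqref{eq:hyp} give $(x'|y')_w\ge j-2\delta$, which is the claim.

(b) The case $N=0$ is trivial. Choose $\beta$ with $e^{2\beta\delta}\le2$, and put $g(x,y)=e^{-\beta(x|y)_w}$ and $\sigma=\sum_{i<N}g(z_i,z_{i+1})$. We show by induction on $N\ge1$ that $g(z_0,z_N)\le2\sigma$. Choose a step $(z_p,z_{p+1})$ such that the terms before it and the terms after it each sum to at most $\sigma/2$. By \eqref{eq:hyp} and induction,
\[
g(z_0,z_N)\le2\max\{g(z_0,z_p),g(z_p,z_{p+1}),g(z_{p+1},z_N)\}\le2\sigma,
\]
where pieces with no steps are omitted. Finally, $(z_i|z_{i+1})_w\ge d(w,z_i)-1$.
\end{proof}

Let $(X_i)$ be simple random walk from $v$. On a nonamenable graph of bounded degree, $\PP(X_i=y)\le Ce^{-ci}$ for all $v,y,i$ \cite[Sec.~6.2]{LP}. Summing over $y\in B(x,c'i)$ for a small $c'$ gives $\EE e^{-\beta d(x,X_i)}\le Ce^{-ci}$. We also have $d(x,X_i)\ge d(v,x)-i$.

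Let $\pi_N$ be a geodesic from $v$ to $X_N$. If $x\in\pi_N$, then $(v|X_N)_x=0$. By Lemma \ref{lem:geo}(b),
\[
\PP(x\in\pi_N)\le C\sum_{i\ge0}\EE e^{-\beta d(x,X_i)}\le Ce^{-c\,d(v,x)},
\]
where the sum is split at $i=d(v,x)/2$. The length of $\pi_N$ tends to infinity in probability. As $G$ is locally finite, the laws of all initial segments of $\pi_N$ converge along a subsequence. The limit is a measure $\nu_v$ on rays that satisfies \eqref{eq:kernel}. \qed

\subsection{Proof of Proposition \ref{prop:main}}

The proof has four steps. We control fastest paths near a given node (Lemma \ref{lem:local}) and the spacing of arrival times along a ray (Lemma \ref{lem:renew}). We then show that the reach from a source is concentrated (Lemma \ref{lem:conc}), and that the passage time between distant nodes is not (Lemma \ref{lem:anti}).

For rays $\xi,\xi'$ from $v$ and a node $s$, put
\[
J(s,\xi)=\sup_i(s|\xi_i)_v,\qquad J(\xi,\xi')=\sup_{i,i'}(\xi_i|\xi'_{i'})_v .
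\]
Fix $s$ or $\xi'$. By Lemma \ref{lem:geo}(a), if the corresponding quantity is at least an integer $j$, then $\xi_j$ lies in a fixed ball of radius $4\delta$. So \eqref{eq:kernel} gives
\begin{equation}\label{eq:J}
\nu_v\{\xi:J(s,\xi)\ge j\}+\nu_v\{\xi:J(\xi,\xi')\ge j\}\le Ce^{-cj}.
\end{equation}

Let $a>0$ be a small constant. Let $F_j(w)$ be the event that, inside $B(w,2j)$, some delay exceeds $j^{2K}$ or some self-avoiding path of $j$ edges has total delay less than $aj$. Let $\Lambda_w$ be the least integer $\ell\ge1$ such that no $F_j(w)$ with $j\ge\ell$ occurs.

\begin{lemma}\label{lem:local}
Assume only \textup{(D1)}. For a suitable $a$, we have $\PP(F_j(w))\le Ce^{-j}$, and hence $\PP(\Lambda_w>\ell)\le Ce^{-\ell}$. Almost surely, fastest paths exist and the following hold for all $w,x,y$.
\begin{enumerate}
\item[(a)] $\tau(w,y)\ge a\,(d(w,y)-\Lambda_w)$.
\item[(b)] If $j\ge\Lambda_w$ and $x,y\in B(w,j)$, then $\tau(x,y)$ and the number of edges of any fastest path from $x$ to $y$ are at most $\poly(j)$.
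\item[(c)] Let a walk from $x$ to $y$ consist of at most two fastest paths, each followed forwards or backwards. It comes within distance $\max\{\Lambda_w,2(x|y)_w+C_0\}$ of $w$, where $C_0$ is a constant.
\item[(d)] $\tau(x,y)\ge\tau(x,w)+\tau(w,y)-\poly(\Lambda_w+(x|y)_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A delay above $j^{2K}$ occurs inside $B(w,2j)$ with probability at most $\Delta^{2j+2}Ke^{-j^2}$. There are at most $\Delta^{3j+1}$ paths to consider. A path with total delay below $aj$ has at least $j/2$ delays below $2a$. For small $a$, this has probability at most $2^j(K(2a)^{1/K})^{j/2}$. Taking $a$ small enough proves the tail bounds.

Every self-avoiding path from $w$ with $j\ge\Lambda_w$ edges takes time at least $aj$. This gives (a) and the existence of fastest paths. They are self-avoiding because delays are positive.

For (b), travel along geodesics through $w$ to obtain $\tau(x,y)\le2j^{2K+1}$. A fastest path from $x$ with $j'\ge j$ edges lies inside $B(w,2j')$, so $aj'\le\tau(x,y)$.

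For (c), let $D$ be the distance from $w$ to the walk, and suppose $D\ge\Lambda_w$. Apply (b) to the first and last visits of a fastest path to $B(w,j)$. This shows that the walk makes at most $\poly(j)$ visits to that ball for each $j\ge D$. By Lemma \ref{lem:geo}(b),
\[
e^{-\beta(x|y)_w}\le\sum_{j\ge D}\poly(j)e^{-\beta j}\le Ce^{-\beta D/2}.
\]
Thus $D\le2(x|y)_w+C_0$.

For (d), let $z$ be the node provided by (c) on a fastest path from $x$ to $y$. Then
\begin{align*}
\tau(x,y)&=\tau(x,z)+\tau(z,y)\\
&\ge\tau(x,w)+\tau(w,y)-\tau(z,w)-\tau(w,z),
\end{align*}
and (b) bounds the last two terms.
\end{proof}

For a ray $\xi$ from $v$ and a real $u$, write
\[
T_i=\tau(v,\xi_i),\qquad W_u(\xi)=\sum_{i\ge0}(1+|T_i-u|)^{-2}.
\]
At most $(1+y)^2W_u(\xi)$ of the $T_i$ lie within $y$ of $u$.

\begin{lemma}\label{lem:renew}
Uniformly in $\xi$ and $u$, we have $\|W_u(\xi)\|_p\le C_p$ for all $p\ge1$. There is also a constant $L$ such that, for every $u\ge0$, some $T_i$ lies in $(u,u+L]$ with probability at least $1/2$.
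\end{lemma}

\begin{proof}
Write $\Lambda_i=\Lambda_{\xi_i}$. For $i'\ge i$ we have $(v|\xi_{i'})_{\xi_i}=0$. By Lemma \ref{lem:local}(a) and (d),
\[
T_{i'}\ge T_i+a(i'-i)-\poly(\Lambda_i).
\]
Hence, for every closed unit interval $I$,
\begin{equation}\label{eq:good}
\#\{i:T_i\in I,\ \Lambda_i\le\ell\}\le\poly(\ell).
\end{equation}
To handle the other indices, restrict for now to $i\le N$ and put $U=\sup_I\sum_i\PP(T_i\in I)$, which is finite.

Fix $j$. Let $T_i^0$ be the value of $T_i$ when the delays inside $B(\xi_i,2j)$ are set to zero. Let $Y_i$ be $2j$ times the largest of these delays. Following a path until it enters the ball, and then a geodesic to the center, shows that
\[
T_i^0\le T_i\le T_i^0+Y_i .
\]
The variable $T_i^0$ is independent of $Y_i$ and $F_j(\xi_i)$ jointly. By (D1) and a union bound, $\EE Y_i^4\le\poly(j)$. In particular $\PP(Y_i\le y)\ge1/2$ for some $y=\poly(j)$ and all $i$. For every unit interval $I'$, it follows that
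\[
\sum_i\PP(T_i^0\in I')\le2\sum_i\PP(T_i\in I'+[0,y])\le\poly(j)\,U.
\]
If $T_i\in I$, then $T_i^0\in I-q$ for an integer $q$ with $0\le q\le Y_i+1$. The Cauchy--Schwarz and Markov inequalities give
\[
\PP\big(F_j(\xi_i),\ Y_i\ge q-1\big)\le\poly(j)\,e^{-j/2}(1+q)^{-2}.
\]
By independence, summing over $i$ and $q$ yields
\[
\sum_i\PP\big(T_i\in I,\ F_j(\xi_i)\big)\le\poly(j)\,e^{-j/2}\,U .
\]
Summing over $j\ge\ell$, we obtain
\begin{equation}\label{eq:bad}
\sum_i\PP(T_i\in I,\ \Lambda_i>\ell)\le Ce^{-\ell/3}U .
\end{equation}
By \eqref{eq:good} and \eqref{eq:bad}, $U\le\poly(\ell)+Ce^{-\ell/3}U$. A large constant $\ell$ gives $U\le C$ uniformly in $N$, so we may let $N\to\infty$.

The same two inequalities now show that $\#\{i:T_i\in I\}$ exceeds $\poly(\ell)$ with probability at most $Ce^{-\ell/3}$. All moments of this count are therefore bounded. Minkowski's inequality over consecutive unit intervals bounds $\|W_u(\xi)\|_p$.

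For the last claim, let $i$ be the last index with $T_i\le u$, and choose an integer $q\ge0$ with $T_i\in[u-q-1,u-q]$. By Lemma \ref{lem:local}(b), $T_{i+1}\le T_i+\poly(\Lambda_i)$. If $(u,u+L]$ contains no arrival time, then $\poly(\Lambda_i)>L+q$. By \eqref{eq:bad}, this has probability at most $\sum_{q\ge0}C\exp(-c(L+q)^c)$, which is below $1/2$ for large $L$.
\end{proof}

For $u\ge0$, let
\[
\Phi_v(u)=R_v(\{x:\tau(v,x)\le u\}),\qquad f_v(u)=\EE\Phi_v(u).
\]
The function $f_v$ is nondecreasing, and Lemma \ref{lem:renew} gives
\begin{equation}\label{eq:slope}
f_v(u+L)\ge f_v(u)+\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:conc}
For all $v$, $u\ge0$ and $p\ge1$, we have $\|\Phi_v(u)-f_v(u)\|_p\le C_p$.
\end{lemma}

\begin{proof}
Put $Z=\Phi_v(u)$. By Lemma \ref{lem:local}(a), $Z\le u/a+\Lambda_v+1$, so its moments are finite. Let $\omega'$ be an independent copy of the delays, with corresponding variable $\Lambda'_v$. Let $Z^e$ be the value of $Z$ after $\omega_e$ is replaced by $\omega'_e$. Put
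\[
D_e=(Z-Z^e)_+,\qquad Q=\sum_eD_e^2 .
\]
We first bound the moments of $Q$. Choose fastest paths $\gamma(x)$ from $v$ to all nodes $x$ so that they form a tree, by fixing a rule for the choice of each node's predecessor. If $x$ is counted in $Z$ but not in $Z^e$, then $e\in\gamma(x)$ and $u-\omega'_e\le\tau(v,x)\le u$. Hence
\[
D_e\le(1+\omega'_e)^2\int\sum_i\frac{\one\{e\in\gamma(\xi_i)\}}{(1+|T_i-u|)^2}\,d\nu_v(\xi).
\]
Squaring and summing over $e$ gives
\begin{equation}\label{eq:Q}
Q\le\iint W_u(\xi)\,W_u(\xi')\,M(\xi,\xi')\,d\nu_v(\xi)\,d\nu_v(\xi'),
\end{equation}
where
\[
M(\xi,\xi')=\sup_{i,i'}\sum_{e\in\gamma(\xi_i)\cap\gamma(\xi'_{i'})}(1+\omega'_e)^4 .
\]
The common edges of $\gamma(\xi_i)$ and $\gamma(\xi'_{i'})$ form an initial segment of both paths. The two remaining pieces form a walk from $\xi_i$ to $\xi'_{i'}$. By Lemma \ref{lem:local}(c), this walk contains a node $y$ with $d(v,y)\le C(\Lambda_v+J(\xi,\xi'))$. The common segment is an initial part of $\gamma(y)$. By Lemma \ref{lem:local}(b), it has at most $\poly(\Lambda_v+J(\xi,\xi'))$ edges, and so it lies within that distance of $v$. Therefore
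\[
M(\xi,\xi')\le\poly\big(\Lambda_v+\Lambda'_v+J(\xi,\xi')\big).
\]
Apply the Minkowski and H\"older inequalities to \eqref{eq:Q}. Lemmas \ref{lem:local} and \ref{lem:renew} and the bound \eqref{eq:J} give $\|Q\|_q\le C_q$ for all $q$.

Let $\mu$ be a median of $Z$, let $q\ge2$, and put $g(z)=|z-\mu|^q\operatorname{sign}(z-\mu)$. Since $g(Z)$ has median zero, $\EE g(Z)^2\le2\Var g(Z)$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM}, extended to countably many variables by martingale convergence, states that
\[
\Var g(Z)\le\sum_e\EE\big(g(Z)-g(Z^e)\big)_+^2 .
\]
As $g$ is increasing, $(g(Z)-g(Z^e))_+\le q(|Z-\mu|+\sqrt Q)^{q-1}D_e$. Thus
\[
\EE|Z-\mu|^{2q}\le C_q\,\EE\big[|Z-\mu|^{2q-2}Q+Q^q\big].
\]
By H\"older's inequality, the finite number $x=\|Z-\mu\|_{2q}$ satisfies $x^{2q}\le C_q(x^{2q-2}+1)$. So $x\le C_q$. Since $|\EE Z-\mu|\le x$, the lemma follows.
\end{proof}

The next lemma is the only place where (D2) is used.

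\begin{lemma}\label{lem:anti}
If $d(s,v)=r\ge1$, then $\PP(\tau(s,v)\in I)\le Cr^{-1/2}$ for every unit interval $I$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, and let $b_e$ be the least number with $\PP(\omega_e\le b_e)\ge\eta$. By (D1), $b_e$ and $\EE\omega_e^4$ are bounded. If $\PP(\omega_e\ge b_e+\eta)<2\eta$, then $\EE(\omega_e-b_e)^2\le\eta^2+C\sqrt\eta$, which contradicts (D2) for small $\eta$. So there are constants $\eta,M$ such that the events
\[
\mathrm{Low}_e=\{\omega_e\le b_e\},\qquad\mathrm{High}_e=\{b_e+\eta\le\omega_e\le M\}
\]
both have probability at least $\eta$.

A delay conditioned to be high lies in $[\eta,M]$. Hence there is $K'=K'(K)$ such that (D1) holds with $K'$, both for the original model and after any set of edges is conditioned to be high. In this proof, $\Lambda_w$ and $C_0$ are those of Lemma \ref{lem:local} for $K'$.

Fix a geodesic $w_0=s,\dots,w_r=v$ and a large integer constant $D\ge C_0$. Call $i$ a \emph{gate} if all edges inside $B(w_i,D+1)$ are high and $\Lambda_{w_i}\le D$. Given the first condition, the second fails with probability at most $Ce^{-D}\le1/2$. So each $i$ is a gate with probability at least $c$.

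For $j>D$, the event that $i$ is a gate agrees, up to probability $Ce^{-j}$, with an event determined by the delays inside $B(w_i,2j)$. The covariances of the gate events thus decay exponentially in the distance between their indices. By Chebyshev's inequality, there are at least $cr$ gates with probability at least $1-C/r$.

Let $\mathcal E$ be the set of directed edges inside the balls $B(w_i,D+1)$, so that $|\mathcal E|\le Cr$. Let $\gamma$ be a fastest path from $s$ to $v$, chosen by a fixed rule. Let $N_\gamma$ count its high edges in $\mathcal E$. At a gate $i$, Lemma \ref{lem:local}(c) shows that $\gamma$ visits $B(w_i,D)$, and hence uses a high edge inside $B(w_i,D+1)$. One edge serves at most $2D+3$ indices. Therefore
\begin{equation}\label{eq:gates}
\PP(N_\gamma<cr)\le C/r .
\end{equation}

Fix a real $x$ and let $\mathcal I=\{x<\tau(s,v)\le x+\eta\}$. The variables
\[
g_e=\frac{\one_{\mathrm{Low}_e}}{\PP(\mathrm{Low}_e)}-\frac{\one_{\mathrm{High}_e}}{\PP(\mathrm{High}_e)}
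\]
are independent and centered, with variance at most $2/\eta$. Replacing a high value of $\omega_e$ by a low one never increases $\tau(s,v)$. It decreases $\tau(s,v)$ by at least $\eta$ if $e\in\gamma$. Consequently
\[
\EE\big[g_e\one\{\tau(s,v)\le x\}\big]\ge\PP(\mathcal I,\ e\in\gamma\mid\mathrm{High}_e).
\]
The right side is at least $\PP(\mathcal I,\ e\in\gamma,\ \mathrm{High}_e)$. Summing over $\mathcal E$ gives
\[
\EE[N_\gamma\one_{\mathcal I}]\le\Big\|\sum_{e\in\mathcal E}g_e\Big\|_2\le C\sqrt r .
\]
With \eqref{eq:gates}, this yields $\PP(\mathcal I)\le Cr^{-1/2}$. Cover $I$ by boundedly many intervals of length $\eta$.
\end{proof}

We now prove the proposition. For a ray $\xi$ from $v$, the triangle inequality and Lemma \ref{lem:local}(d), applied to each source, give
\[
T(v)+T_i-H_\xi\le T(\xi_i)\le T(v)+T_i,
\]
where $H_\xi=\poly(\Lambda_v+\max_{s\in S}J(s,\xi))$. For each integer $u\ge0$, put
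\[
Z_u=|\Phi_v(u)-f_v(u)|+\int(2+H_\xi)^2W_u(\xi)\,d\nu_v(\xi).
\]
By Lemmas \ref{lem:local}--\ref{lem:conc} and \eqref{eq:J}, $\|Z_u\|_p\le C_p$ for all $p$.

Suppose $v\in A$, and let $\hat u=\lfloor t-T(v)\rfloor\ge0$. Then $T_i\le\hat u$ implies $\xi_i\in A$, and $\xi_i\in A$ implies $T_i\le\hat u+1+H_\xi$. By \eqref{eq:reach},
\begin{equation}\label{eq:clock}
|R_v(A)-f_v(\hat u)|\le Z_{\hat u}.
\end{equation}
If $v\in S$, then $\hat u=\lfloor t\rfloor$ is deterministic, and (i) follows.

For (ii), we have $\EE T(v)\le Cr$, so $T(v)\le r^2$ with probability at least $1-C/r$. In that case $\hat u$ belongs to a fixed set of at most $r^2+2$ nonnegative integers. By Markov's inequality with $p\ge3/\eps$, all the corresponding $Z_u$ are at most $r^\eps$ with probability at least $1-C_\eps/r$.

On these two events, if $v\in A$ and $R_v(A)\in I$, then \eqref{eq:clock} places $f_v(\hat u)$ within $r^\eps$ of $I$. By \eqref{eq:slope}, $T(v)$ then lies in a fixed interval of length $Cr^\eps$. Now $T(v)=\tau(s,v)$ for one of at most $m$ sources, each at distance at least $r$ from $v$. By Lemma \ref{lem:anti}, this has probability at most $Cr^{\eps-1/2}$. \qed

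\subsection{Proofs of Theorems \ref{thm:single} and \ref{thm:multi}}

For $s\in S$,
\[
\hat\sigma^2(s)\le\frac1k\sum_j\big(R_s(A_j)-\EE R_s(A)\big)^2 .
\]
By Proposition \ref{prop:main}(i), the summands have bounded mean and variance. Chebyshev's inequality gives a constant $b_0$ such that $S\subseteq\cL_{b_0}$ with probability at least $1-C/k$.

Now let $d(v,S)=r\ge1$ and $k\ge2$, and condition on $A_1$. If $\hat\sigma^2(v)\le b$, then $|\bar R_v-R_v(A_1)|\le\sqrt{kb}$. This leaves at most $2\sqrt{kb}+2$ values for $\lfloor\bar R_v\rfloor$. Moreover,
\[
\sum_j\big|\lfloor R_v(A_j)\rfloor-\lfloor\bar R_v\rfloor\big|\le k(\sqrt b+1).
\]
By \eqref{eq:count}, the vector $(\lfloor R_v(A_j)\rfloor)_{j\ge2}$ lies in a set that is determined by $A_1$ and has at most $C_b^{k-1}$ elements. Independence and Proposition \ref{prop:main}(ii) give, for any fixed $\eta\in(0,1/2)$,
\begin{equation}\label{eq:false}
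\PP(v\in\cL_b)\le\PP(v\in A)\,\big(C_{b,\eta}\,r^{-1/2+\eta}\big)^{k-1}.
\end{equation}
Choose $r_0$ so that the bracket is at most $1/2$ for $r>r_0$. Put $r_1=\log n/(\log\log n)^2$.

Since $r_1=o(k)$, the sum of \eqref{eq:false} over the nodes with $r_0<r\le r_1$ is at most $m\Delta^{r_1+1}2^{-(k-1)}=o(1)$. For the nodes with $r>r_1$, use $\sum_v\PP(v\in A)\le n$ and $\log r_1=(1+o(1))\log\log n$. Together these give
\[
\EE\big|\cL_b\setminus B(S,r_0)\big|\le o(1)+n^{1-\alpha(1-2\eta)+o(1)} .
\]
If $\alpha>1$, choose $\eta$ with $\alpha(1-2\eta)>1$. The right side tends to zero, which proves Theorem \ref{thm:multi}(i). If $\alpha\le1$, choose $\eta<\eps/2$. Markov's inequality and $|B(S,r_0)|\le m\Delta^{r_0+1}$ prove (ii).

For Theorem \ref{thm:single}, take $m=1$ and $b=b_0$. Whenever $s\in\cL_b$, the minimizer $\hat s$ also lies in $\cL_b$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

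We use the following theorem of Benjamini and Schramm \cite[Thm.~1.5]{BS}. A nonamenable graph of bounded degree contains a nonamenable subtree whose inclusion is bi-Lipschitz. That is, the distance $d_\TT$ in the subtree satisfies $d_\TT\le\lambda d$ for a constant $\lambda\ge1$.

Fix a node $o$ of this subtree. Let $\TT$ be its ball of radius $\rho$ around $o$, and let $N=|\TT|$. Nonamenability gives $N\ge e^{c\rho}$. A \emph{tree edge} is an edge of the finite tree $\TT$. Let $\kappa>0$ be a small constant, chosen below, and put
\[
\ell=\lceil\kappa\rho\rceil,\quad M_0=\max\{4\lambda,2/\kappa\},\quad M=M_0+3\lambda+2 .
\]

\emph{The models.} For $s\in\TT$, define
\[
h_s(x)=\begin{cases}2d_\TT(s,x)-2d_\TT(o,x),&x\in\TT,\\ 0,&d(x,\TT)\ge\ell.\end{cases}
\]
On $\TT$ this function is $4\lambda$-Lipschitz for $d$ and is bounded by $2\rho$ in absolute value. It is thus $M_0$-Lipschitz on its domain, and we extend it to an $M_0$-Lipschitz function on $V$. We take $h_o\equiv0$. Given independent uniform signs $\zeta_{xy}\in\{-1,1\}$, the model for $s$ has delays
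\[
\omega_{xy}=\begin{cases}2+\zeta_{xy}&\text{on tree edges},\\ M+h_s(y)-h_s(x)+\zeta_{xy}&\text{otherwise}.\end{cases}
\]
Tree delays lie in $[1,3]$, and the others lie in $[3\lambda+1,2M]$. Every delay has variance one. So all these models belong to $\cD_K$ for some $K$ depending only on $M$.

\emph{A coupling.} Use one array of signs $\zeta$ for the model of $o$, and let $\psi(x)=\tau(o,x)$ in that model. Let $\phi(y)$ be the sum of the signs along the tree path from $o$ to $y\in\TT$. Let $O(y,x)$ be the least total delay in that model over paths from $y$ to $x$ without tree edges, or infinity if there is none.

For the model of $s$, replace $(\zeta_{xy},\zeta_{yx})$ by $(-\zeta_{yx},-\zeta_{xy})$ on each edge of the tree path between $o$ and $s$. Keep all other signs. The signs remain independent and uniform. The tree path from $s$ to $y$ now takes time
\[
2d_\TT(s,y)+\phi(y)-\phi(s).
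\]

In each model, a path without tree edges between distinct nodes $y,y'\in\TT$ takes more than $3\lambda d(y,y')\ge3d_\TT(y,y')$. It is therefore slower than the tree path. Hence a fastest path from $s$ follows the tree to some node $y$ and then uses no tree edge. The increments of $h_s$ telescope along the second part, so in the model of $s$,
\begin{align*}
\tau(s,x)=\min_{y\in\TT}\big\{&2d_\TT(s,y)+\phi(y)-\phi(s)\\
&+O(y,x)+h_s(x)-h_s(y)\big\}.
\end{align*}
Since $2d_\TT(s,y)-h_s(y)=2d_\TT(o,y)$, comparison with the case $s=o$ gives
\begin{equation}\label{eq:gauge}
\tau(s,x)=\psi(x)+h_s(x)-\phi(s).
\end{equation}

\emph{The snapshots.} Take $t=6\rho+2M\ell$. All of $B(\TT,\ell)$ is infected by time $t$, and $h_s$ vanishes outside it. By \eqref{eq:gauge},
\begin{equation}\label{eq:snap}
A=B(\TT,\ell)\cup\{x:\psi(x)\le t+\phi(s)\}.
\end{equation}
We have $\psi(x)\ge(M-1)d(x,\TT)$ and $|\phi(s)|\le\rho$. Also $(7\rho+2M\ell)/(M-1)\le7\ell$. Hence $A\subseteq B(\TT,7\ell)$, and $|A|\le N\Delta^{7\ell+1}$.

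Choose $\kappa=\kappa(G,\eps)$ so that $\Delta^{7\ell+1}\le N^{\eps/4}$ for large $\rho$. Then let $\rho$ be the largest integer with $N^{1+\eps/4}\le n$. This proves (i). Increasing $\rho$ by one multiplies $N$ by at most $\Delta+1$. So, for large $n$,
\[
N\ge n^{1-\eps/2},\qquad c\log n\le\rho\le C\log n .
\]

\emph{Counting.} Let $s$ be uniform on $\TT$. Generate the snapshots from $k$ independent arrays of signs, independent of $s$, with sums $\phi_1,\dots,\phi_k$. By \eqref{eq:snap}, the data are a function of these arrays and of the vector
\[
Y=(\phi_1(s),\dots,\phi_k(s)).
\]
Since $\EE|\phi_j(s)|\le\sqrt\rho$, with probability at least $1-1/\log\rho$ the vector $Y$ lies in
\[
\mathcal Y=\Big\{y\in\ZZ^k:\sum_j|y_j|\le k\sqrt\rho\log\rho\Big\}.
\]
By \eqref{eq:count} and $k\le\alpha k^*(n)$,
\[
|\mathcal Y|\le(C\sqrt\rho\log\rho)^k\le n^{\alpha+o(1)} .
\]
Condition on the arrays and on any randomness used by the procedure. As $Y$ ranges over $\mathcal Y$, its lists together cover at most $|\mathcal Y|\,n^{1-\alpha-\eps}$ nodes, while $s$ is still uniform on $\TT$. The probability of success is therefore at most
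\[
\frac1{\log\rho}+\frac{n^{1-\eps+o(1)}}{N}=o(1).
\]
This proves (ii). For the final assertion, apply (ii) to the ball of radius $c\log n$ around the estimate, which has at most $n^{1-\alpha-\eps}$ nodes when $c$ is small and $n$ is large. \qed

\end{document}
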